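\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\noindent}

\title{How many corrupted responses can sparse regression tolerate efficiently? Algorithms and matching statistical query bounds for Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redescending losses, such as that of the Exponential Lasso, are meant to survive contamination that defeats convex losses. We ask how much of this advantage an efficient algorithm can deliver. The design is standard Gaussian, the coefficient vector in $\R^p$ is $s$-sparse, and an adversary replaces a fraction $\eta<1/2$ of the $n$ responses. In this model, least absolute deviations is known to break down at $\eta_1\approx0.239$. We show that $\eta_1$ is the first of a sequence of thresholds $\eta_1<\eta_2\le\eta_3\le\cdots$. For $\eta<\eta_k$, a polynomial-time algorithm recovers the coefficients up to the noise level from $O((s\log p)^k)$ observations. For $\eta>\eta_k$ and $p\gg s^2$, efficient statistical query algorithms and low-degree tests need $s^{k+1-o(1)}$ observations. Hence, in these two models of computation, nothing improves on $23.9\%$ with $s^{2-\Omega(1)}$ observations, although the sparse global minimizer of the exponential loss tolerates every $\eta<1/2$ with $O(s\log p)$. We determine $\eta_2\approx0.312$ exactly and prove $\eta_{10}>1/2$. Without sparsity, our algorithm tolerates every $\eta<\eta_2$ with $n=O(p)$, which passes the threshold of linear programming decoding, and the same lower bounds show that $\eta_2$ is optimal for linear sample size.
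\end{abstract}

\section{Introduction}

The Lasso \cite{tib} estimates an $s$-sparse vector in $\R^p$ from about $s\log p$ observations, but a single grossly wrong response can ruin it. The usual remedy is to change the loss. The absolute loss and the Huber loss bound the influence of an observation and keep the problem convex. A redescending loss gives up convexity so that the influence of a gross error tends to zero. Mai \cite{mai} advocates the second choice and proposes the Exponential Lasso, which minimizes
\begin{equation}\label{eq:explasso}
L_\tau(\beta)+\lambda\|\beta\|_1,
\qquad
L_\tau(\beta)=\frac1{n\tau}\sum_{i=1}^n\Big(1-e^{-\tau(y_i-x_i^\top\beta)^2/2}\Big).
\end{equation}
In the simulations of \cite{mai}, with up to $30\%$ of contaminated responses, this estimator outperforms its convex competitors. It is computed by a majorization--minimization (MM) algorithm that is only guaranteed to reach stationary points. Better initializations and global optimization are left there as open directions.

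This raises a more basic question: how many corrupted responses can any efficient method tolerate? For the absolute loss and a Gaussian design the answer is known. Dwork, McSherry and Talwar \cite{dmt} proved that least absolute deviations (LAD), also called linear programming decoding, corrects an adversarial fraction $\eta$ of the responses from $O(p)$ observations if $\eta<0.239\ldots$, and fails above this value. Karmalkar and Price \cite{kp} obtained the same threshold for $\ell_1$-constrained LAD with $O(s\log(p/s))$ observations. Guarantees for hard thresholding \cite{bjk}, the Huber Lasso \cite{dt} and the exponential loss \cite{hns} are stated for a small enough contamination fraction. A trade-off between robustness and tractability for the exponential loss is described in \cite{zmsx}.

Global minimizers of nonconvex criteria can approach the identifiability limit $1/2$ \cite{rou,wxt}. So can algorithms for list-decodable regression \cite{kkk,ry}, with a sample size that is a large power of $p$. To our knowledge, no efficient method was known to pass $0.239$ with $O(s\log p)$ observations, or with $O(p)$ observations in the dense case, and no lower bound excluded one. Existing computational lower bounds let the adversary alter the covariates \cite{dks,bb}, or concern the size of the error rather than breakdown \cite{dgkpx}. Outliers that are independent of the design are much more benign \cite{dorsi}.

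In this work, we determine how the sample size needed by efficient methods depends on $\eta$, for a standard Gaussian design. The upper bounds are polynomial-time algorithms that work against every adversary. The lower bounds hold for statistical query (SQ) algorithms and for low-degree polynomial tests. Up to factors $s^{o(1)}$, $p^{o(1)}$ in the dense case, and powers of $\log p$, the sample sizes are as follows.
\begin{center}
\begin{tabular}{l|cc}
\hline\hline
Contamination & Sparse, $p\gg s^2$ & Dense, $s=p$\\
\hline
$\eta<\eta_1\approx0.239$ & $s$ \quad(LAD, \cite{kp}) & $p$ \quad(LAD, \cite{dmt})\\
$\eta_1<\eta<\eta_2\approx0.312$ & $s^2$ & $p$\\
$\eta_{k-1}<\eta<\min(\eta_k,1/2)$, \ $3\le k\le10$ & $s^k$ & at least $p^{k/2}$\\
\hline\hline
\end{tabular}
\end{center}
In sparse regression, the constant $0.239$ is therefore more than a weakness of one linear program. Within these models of computation, passing it squares the sample size, whatever the loss or the initialization. In dense regression it can be passed at the cost of a constant factor, and the limit for linear sample size is the new constant $\eta_2$.

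We build on several known ideas. The order of the first conditional Hermite moment that does not vanish is the generative exponent of Damian et al.\ \cite{dplb}. They proved SQ and low-degree bounds in terms of it, and sparse SQ bounds appear in \cite{cwlyw}. The calculations for our lower bounds follow these works and \cite{fgrvx,kwb}. Extracting directions from moments within slices of the response goes back to sliced inverse regression \cite{li}, and is used with adversarial labels in \cite{dikz}, with polynomial sample size in the dimension. Our contributions are the link between these moments and breakdown, the exact solution of the resulting extremal problem for $k=2$, and an algorithm that reaches each threshold with the optimal power of $s$ against an adversary who sees the whole sample.

Section~\ref{sc_model} gives the model, the thresholds and their consequences for the exponential loss. Section~\ref{sc_algorithm} presents the algorithm and its guarantees, and Section~\ref{sc_lower} the lower bounds. Section~\ref{sc_conclusion} concludes. All proofs are in Appendix~\ref{sc_proofs}.

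\section{Model and thresholds}\label{sc_model}

\subsection{Regression with corrupted responses}

We observe $(x_i,y_i)_{i=1}^n$, where
\[
y_i=x_i^\top\beta^*+\varepsilon_i+o_i .
\]

\begin{assume}[Design and sparsity]\label{asm:design}
The rows $x_i$ of $X$ are i.i.d.\ $N(0,I_p)$ with $p\ge3$, and $\beta^*$ has at most $s$ nonzero entries, $1\le s\le p$.
\end{assume}

\begin{assume}[Noise and outliers]\label{asm:noise}
We have $\frac1n\sum_i|\varepsilon_i|\le\sigma$, and at most $\eta n$ of the $o_i$ are nonzero, where $\eta<1/2$. Both vectors are otherwise arbitrary and may depend on $X$ and $\beta^*$.
\end{assume}

The goal is an error of order $\sigma$, however large $\beta^*$ and the outliers are. We put $\gamma=1/2-\eta$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $h_0=1$, $h_1(z)=z$, $h_2(z)=(z^2-1)/\sqrt2,\ldots$ for the orthonormal Hermite polynomials.

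\subsection{The cost of hiding the first $k$ moments}

\begin{definition}
A pair $(Z,Y)$ of real random variables is \emph{$k$-blind} if $Z\sim N(0,1)$ and $\E[h_j(Z)\mid Y]=0$ for $j=1,\ldots,k$. We set
\[
\eta_k=\inf\{\PP(Y\ne Z):(Z,Y)\text{ is $k$-blind}\}.
\]
\end{definition}

Here $Z$ stands for a standardized clean response and $Y$ for its corrupted version. The sequence $\eta_k$ is nondecreasing, and each infimum is attained by Lemma~\ref{lem:closure} below.

\paragraph{Some intuition.}
Let $t_1=\sqrt{2\log2}$, so that $\varphi(t_1)=\varphi(0)/2$. Let $U$ be independent of $Z$, with density $u\varphi(u)/\varphi(t_1)$ on $[0,t_1]$, and put
\begin{equation}\label{eq:blind1}
Y=Z\ \text{ if }|Z|\le t_1,\qquad Y=-\operatorname{sign}(Z)\,U\ \text{ otherwise.}
\end{equation}
At a value $y\in[-t_1,t_1]$, the unchanged points contribute $y\varphi(y)\,dy$ to $\E[Z;Y\in dy]$, and the changed points contribute $-y\varphi(y)\,dy$. The pair is thus $1$-blind. None of its outliers is large, so downweighting large residuals at $\beta=0$ does not remove them.

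To hide two moments at minimal cost, the adversary corrupts the tails and also two narrow windows in the bulk. For $a\ge0$ let $u(a)=(a+\sqrt{a^2+4})/2$. With $u=u(a)$ and $W=(a/2-d,\,a/2+d)$, consider the equations
\begin{align}
\int_W(1-z^2)\varphi(z)\,dz&=u^{-1}\varphi(u^{-1})-u\varphi(u),\label{eq:sys1}\\
2\varphi(t)+\int_Wz\varphi(z)\,dz&=\varphi(u^{-1})+\varphi(u),\label{eq:sys2}\\
1+a^2/4-d^2-2at&=0.\label{eq:sys3}
\end{align}

\begin{theorem}[Values of the thresholds]\label{thm:values}
\begin{itemize}
\item[(i).] $\eta_1=2\Phi(-\sqrt{2\log2})\approx0.239$.
\item[(ii).] The system \eqref{eq:sys1}--\eqref{eq:sys3} has a solution with $a\approx0.516$, $d\approx0.007$ and $t\approx1.034$, for which
\[
\eta_2=2\Phi(-t)+2\int_W\varphi(z)\,dz\approx0.312 .
\]
\item[(iii).] $\eta_{10}>1/2$.
\end{itemize}
\end{theorem}

The value in (i) is the LAD threshold of \cite{dmt,kp}.

\paragraph{The $k$-blind adversary.}
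Let the $\varepsilon_i$ be i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, independent of $X$, and put $\omega^2=\|\beta^*\|_2^2+\sigma^2$. The adversary computes $Z_i=(x_i^\top\beta^*+\varepsilon_i)/\omega$, draws $Y_i$ from the conditional law of $Y$ given $Z=Z_i$ in an optimal $k$-blind pair, and reports $y_i=\omega Y_i$. Each response is changed independently with probability $\eta_k$. For $\eta>\eta_k$, Assumption~\ref{asm:noise} therefore holds except with probability exponentially small in $n$. This adversary needs only the clean response and its variance. It never looks at the covariates.

\subsection{Statistical guarantee and local failure for the exponential loss}

\begin{proposition}\label{prop:exp}
Let Assumption~\ref{asm:design} hold and let $\sigma>0$.
\begin{itemize}
\item[(i).] Let Assumption~\ref{asm:noise} hold and take $\sqrt\tau=\gamma/(4\sigma)$. There are $C,c>0$, depending only on $\eta$, such that if $n\ge Cs\log(ep/s)$, then with probability at least $1-e^{-cn}$ every $s$-sparse $b$ with $L_\tau(b)\le L_\tau(\beta^*)$ satisfies $\|b-\beta^*\|_2\le C\sigma$.
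\item[(ii).] Let the data come from the $1$-blind adversary, with any $\beta^*$. Fix a continuously differentiable loss $\ell$ with $|\ell'|\le B$, where $B>0$, and fix $\lambda\ge4B\sqrt{\log(p)/n}$. With probability at least $1-2/p$, the origin is a strict local minimizer of $\frac1n\sum_i\ell(y_i-x_i^\top\beta)+\lambda\|\beta\|_1$.
\end{itemize}
\end{proposition}

Part (i) is in the spirit of \cite{rou,wxt} and shows that there is no statistical obstacle below $1/2$. Part (ii) applies to \eqref{eq:explasso} for each $\tau$, with $B=(e\tau)^{-1/2}$, and its $\lambda$ has the order prescribed in \cite{mai}. The origin is then also a fixed point of the MM algorithm.

\section{A sliced moment algorithm}\label{sc_algorithm}

\subsection{Algorithm development}

Let $H_j(x)$ be the Hermite tensor of order $j$, that is, the symmetric tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(x^\top v)$ for all unit vectors $v$. Thus $H_1(x)=x$ and $H_2(x)=(xx^\top-I_p)/\sqrt2$. For $x\sim N(0,I_p)$ and every tensor $A$,
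\begin{equation}\label{eq:bessel}
\E\langle H_j(x),A\rangle^2\le\|A\|_F^2 .
\end{equation}
Let $Q(b)$ be the $\lceil n/2\rceil$-th smallest of the numbers $|y_i-x_i^\top b|$.

The method rests on two facts. If $\eta<\eta_k$, the adversary cannot erase the error direction $\beta^*-b$ from all moments of order at most $k$ within slices of the residuals. The adversary can create false directions, but since the covariates are clean, \eqref{eq:bessel} allows only a bounded number of them. We try them all and compare the results by the median criterion $Q$ of \cite{rou}.

Let $L$ and $J$ be integers depending only on $\eta$ and $k$, which are fixed in the proof. The \emph{children of $b$ at sparsity $m$} are formed as follows.
\begin{itemize}
\item \textbf{(Step 1)} For $l=1,\ldots,L$, let $I_l$ index the $\lfloor ln/L\rfloor$ smallest signed residuals $y_i-x_i^\top b$, with ties broken by index. For $j=1,\ldots,k$, compute
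\[
M_{j,l}=\frac1n\sum_{i\in I_l}H_j(x_i).
\]
\item \textbf{(Step 2)} View each $M_{j,l}$ as a $p\times p^{j-1}$ matrix. Keep its $16L^2m^j$ entries of largest magnitude and set the others to zero. In the result, keep the $64L^2m$ rows of largest Euclidean norm and set the others to zero.
\item \textbf{(Step 3)} For each of these matrices, take the leading $128L^2$ left singular vectors $w$, omitting those with singular value zero. The children are the vectors $b\pm2^iQ(b)\,w$, for all integers $i$ with $2^{|i|}\le192L/\gamma$.
\end{itemize}

\begin{algorithm}[H]
\caption{Sliced moment regression}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $(x_i,y_i)_{i=1}^n$, parameters $s,\eta,k$, number of rounds $T$. Set $b=0$.
\FOR{$T$ rounds}
\STATE Set $\mathcal B_0=\{b\}$.
\STATE For $g=0,\ldots,J-1$, let $\mathcal B_{g+1}$ consist of all children of the elements of $\mathcal B_g$ at sparsity $m_g=2s(1+64L^2)^g$.
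\STATE In each element of $\mathcal B_0\cup\dots\cup\mathcal B_J$, keep the $s$ coordinates of largest magnitude. Replace $b$ by the resulting vector with the smallest value of $Q$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\beta=b$.
\end{algorithmic}
\end{algorithm}

The number of candidates in a round is bounded in terms of $\eta$ and $k$. The running time, with singular value decompositions in exact arithmetic, is therefore polynomial in $n$, $p$ and $T$. Neither $\sigma$ nor a bound on $\beta^*$ is an input.

\subsection{Convergence analysis}

\begin{theorem}[Sparse regression]\label{thm:sparse}
Let $\eta<\min(\eta_k,1/2)$. There is a constant $C=C(\eta,k)$ such that, if
\[
n\ge C(s\log p)^k,
\]
the following holds with probability at least $1-C/p$ over the design of Assumption~\ref{asm:design}. For every $s$-sparse $\beta^*$, all $\varepsilon$ and $o$ satisfying Assumption~\ref{asm:noise}, and every $T$, Algorithm~\ref{alg} returns $\widehat\beta$ with
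\begin{equation}\label{eq:guarantee}
\|\widehat\beta-\beta^*\|_2\le C\sigma+2^{-T}\|\beta^*\|_2 .
\end{equation}
\end{theorem}

\begin{theorem}[Dense regression]\label{thm:dense}
Let $\eta<\eta_2$. Run Algorithm~\ref{alg} with $s=p$ and $k=2$, without the truncations of Step~2. There is $C=C(\eta)$ such that, if $n\ge Cp$, then with probability at least $1-Ce^{-p}$ over the design of Assumption~\ref{asm:design}, the bound \eqref{eq:guarantee} holds for every $\beta^*\in\R^p$, every $T$, and all $\varepsilon$ and $o$ satisfying Assumption~\ref{asm:noise}.
\end{theorem}

\section{Computational lower bounds}\label{sc_lower}

An SQ algorithm with sample size $n$ \cite{fgrvx} chooses functions $f(x,y)\in[0,1]$ adaptively. For each it receives $\mu=\E f$, up to an arbitrary error of at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$. Computation between queries is unrestricted. This is a standard model for methods that use the data through averages, such as gradient, reweighting, spectral and moment methods.

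Fix $R,\sigma>0$. Let $P_v$ be the law of one observation under the $k$-blind adversary when $\beta^*=Rv$ and $\|v\|_2=1$. Let $P_0$ be the product of the two marginals of $P_v$, which does not depend on $v$. In the \emph{sparse case}, $v$ is uniform among the vectors with $s$ entries equal to $s^{-1/2}$ and the others zero, and $p\ge9s^2$. In the \emph{dense case}, $v$ is uniform on $\{\pm p^{-1/2}\}^p$, and $p\ge18$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $n\ge2^k$.
\begin{itemize}
\item[(i).] Suppose that an SQ algorithm with sample size $n$ returns $\widehat\beta$ with $\|\widehat\beta-\beta^*\|_2\le R/2$, with probability at least $2/3$ under every $P_v$. For an absolute constant $c>0$, its number of queries is at least
\[
\frac{c\,\sigma}{R\sqrt n}\exp\big(c\,s\,n^{-1/(k+1)}\big)\ \text{ (sparse case)},
\qquad
\frac{c\,\sigma}{R\sqrt n}\exp\big(c\,p\,n^{-2/(k+1)}\big)\ \text{ (dense case)}.
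\]
\item[(ii).] Let $f(X,y)\in L^2(P_0^n)$ be a polynomial of degree at most $D$ in $X$, with coefficients that are arbitrary functions of $y$. Let $p\to\infty$. In the sparse case assume $s^2=o(p)$, $D\le s/2$ and $nD^k\le s^{k+1}$. In the dense case assume $D=o(p)$ and $n^2D^{k-1}=o(p^{k+1})$. Then, uniformly in $f$, $R$ and $\sigma$,
\[
\big|\E_v\E_{P_v^n}f-\E_{P_0^n}f\big|\le o(1)\sqrt{\operatorname{Var}_{P_0^n}f}.
\]
\end{itemize}
\end{theorem}

By (i), even halving the error of the estimator $\widehat\beta=0$ is hard. By (ii), low-degree polynomials cannot tell the data from a sample in which responses and covariates are independent. Theorems~\ref{thm:values}--\ref{thm:lower} give the table of the introduction; for SQ algorithms the statement is the following.

\begin{corollary}\label{cor}
Let $\eta\in(\eta_1,1/2)$ differ from all the thresholds, and let $k=\min\{j:\eta<\eta_j\}$, so that $2\le k\le10$. Consider a standard Gaussian design, and fix $\alpha>0$.
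\begin{itemize}
\item[(i).] Error $O(\sigma)$ is attainable in time polynomial in $n$, $p$ and $\log(2+\|\beta^*\|_2/\sigma)$ from $O((s\log p)^k)$ observations. If $p\ge9s^2$ and $n\le s^{k-\alpha}$, an SQ algorithm needs $\exp(s^{\Omega(1)})$ queries to guarantee an error of at most $\sigma s^{O(1)}$.
\item[(ii).] Without sparsity, $O(p)$ observations suffice for such an algorithm if $\eta<\eta_2$. If $\eta>\eta_2$ and $n\le p^{3/2-\alpha}$, an SQ algorithm needs $\exp(p^{\Omega(1)})$ queries to guarantee an error of at most $\sigma p^{O(1)}$.
\end{itemize}
\end{corollary}

For the lower bounds, apply Theorem~\ref{thm:lower} to the $(k-1)$-blind and $2$-blind adversaries respectively, with $R$ equal to twice the guaranteed error.

\section{Discussion and Conclusion}\label{sc_conclusion}

With a Gaussian design and adversarial responses, the exponential loss has a real statistical advantage over the absolute loss: its sparse global minimizer raises the breakdown point from $0.239$ to $1/2$. Within the SQ and low-degree models, and for $p\gg s^2$, none of this gain is available near the sample size of the Lasso. At the $30\%$ contamination level used in \cite{mai}, worst-case outliers require about $s^2$ observations, and at $32\%$ they require at least about $s^3$. This does not conflict with good performance on outliers that are not chosen adversarially.

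The lower bounds are unconditional for the two models considered. For general polynomial-time algorithms they are evidence rather than proof, and a reduction from a standard average-case conjecture would be valuable. The constants $L$ and $J$ come from a compactness argument, so Algorithm~\ref{alg} establishes tractability and is not offered as a practical method. The values of $\eta_3,\ldots,\eta_9$, the exact dense sample size above $\eta_2$, and the thresholds for other designs remain to be found.

\appendix
\section{Proof}\label{sc_proofs}

\begin{lemma}\label{lem:closure}
Let $(Z_m,Y_m)$ be pairs of real random variables. Suppose that $Z_m$ converges in law to $N(0,1)$, that $(|Z_m|^k)_m$ is uniformly integrable, that $\limsup_m\PP(|Y_m-Z_m|>\delta)\le\eta$ for every $\delta>0$, and that
\[
\max_{1\le j\le k}\ \sup_{t\in\R}\big|\E h_j(Z_m)\one\{Y_m\le t\}\big|\to0 .
\]
Then some $k$-blind pair has $\PP(Y\neq Z)\le\eta$. Here $\eta$ may be any number in $[0,1]$.
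\end{lemma}

\begin{proof}
Along a subsequence, $(Z_m,Y_m)$ converges in law on $\R\times[-\infty,\infty]$ to a pair $(Z,Y)$. The sets $\{|y-z|>\delta\}$ are open, so $\PP(Y\ne Z)\le\eta$. A continuous function $g$ of bounded variation on $[-\infty,\infty]$ satisfies $g(y)=g(\infty)-\int\one\{y\le t\}\,dg(t)$. Hence $\E h_j(Z_m)g(Y_m)\to0$, and uniform integrability gives $\E h_j(Z)g(Y)=0$. Such functions $g$ are dense in $C[-\infty,\infty]$, so $\E[h_j(Z)\mid Y]=0$. Replacing infinite values of $Y$ by $0$ preserves this identity and does not increase $\PP(Y\ne Z)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:values}]
Write $V(z)=(z,z^2-1)$. For a symmetric set $\cK\subset\R$ and a continuous, positively homogeneous function $N$ on $\R^2$, put
\[
\Psi(N)=\int_{\cK}N(-V)\varphi-\int_{\cK^c}N(V)\varphi .
\]
This is linear in $N$. It vanishes when $N$ is linear, because $\E V(Z)=0$.

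\step{Step A --- A lower bound by duality.}
Let $(Z,Y)$ be $2$-blind and let $N$ be convex. Blindness gives
\[
-V(Y)\,\PP(Y=Z\mid Y)=\E\big[V(Z)\one\{Y\ne Z\}\mid Y\big].
\]
Apply $N$, use Jensen's inequality and take expectations. With $S=N(V)+N(-V)$ we obtain
\[
\E\big[S(Z)\one\{Y=Z\}\big]\le\E N(V(Z)).
\]
Suppose that $\cK=\{S\le\kappa\}$ for some $\kappa>0$ and that $\Psi(N)=0$. The right side then equals $\E[S(Z)\one_\cK(Z)]$. Since $(\one\{Y=Z\}-\one_\cK(Z))(S(Z)-\kappa)\ge0$ pointwise, taking expectations yields
\begin{equation}\label{eq:dual}
\PP(Y=Z)\le\PP(Z\in\cK).
\end{equation}
If $N$ depends only on its first argument, $1$-blindness suffices. The choice $N(\xi)=|\xi_1|$ and $\cK=[-t_1,t_1]$ has $\Psi(N)=2\varphi(0)-4\varphi(t_1)=0$. Together with the pair \eqref{eq:blind1}, this proves (i).

\step{Step B --- Solving the system.}
For $u>1$ let $\chi(u)=\varphi(u)+\varphi(1/u)$ and $\zeta(u)=\varphi(u)-u^{-4}\varphi(1/u)$. Then $\chi'(u)=-u\zeta(u)$, and the right side of \eqref{eq:sys1} has derivative $(u^2-1)\zeta(u)$. Moreover $\zeta(u)>0$ exactly when $\sinh(2\log u)<4\log u$, which holds on an interval $(1,u_*)$ with $u_*>2$. So $\chi$ decreases on $(1,u_*)$ and then increases to its limit $\varphi(0)$.

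For $a\in[0.515,0.517]$, equation \eqref{eq:sys1} determines $d\in(0,a/2)$, and \eqref{eq:sys2} then determines $t>0$. Both are continuous in $a$. They are also increasing, by the preceding paragraph and because $(1-z^2)\varphi(z)$ decreases and $z\varphi(z)$ increases on $(0,1)$. At the endpoints, direct evaluation gives the rounded values
\[
\begin{array}{c|cccccc}
a&u&\varphi(1/u)&\varphi(u)&d&t&\text{left side of \eqref{eq:sys3}}\\ \hline
0.515&1.290121&0.295424&0.173575&0.007016&1.03377&+0.0015\\
0.517&1.291371&0.295595&0.173295&0.007099&1.03404&-0.0024
\end{array}
\]
Hence a solution exists, with $0.0070\le d\le0.0071$ and $1.0337\le t\le1.0341$. Fix it, and set
\[
\cK=\{z:|z|\le t,\ |z|\notin W\}.
\]
These bounds give $0.3118\le\PP(Z\notin\cK)\le0.3123$. It remains to show that $\eta_2=\PP(Z\notin\cK)$.

\step{Step C --- Two families of test functions.}
For $b\ge0$ let $N_b(\xi)=\max(b|\xi_1|,\xi_2)$ and $F(b)=\Psi(N_b)/2$. For $z>0$, we have $bz\ge1-z^2$ exactly when $z\ge1/u(b)$, and $bz\ge z^2-1$ exactly when $z\le u(b)$. Therefore
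\begin{align*}
F'(b)&=\int_{\cK\cap(1/u(b),\infty)}z\varphi-\int_{\cK^c\cap(0,u(b))}z\varphi,\\
F(b)-bF'(b)&=\int_{\cK\cap(0,1/u(b))}(1-z^2)\varphi-\int_{\cK^c\cap(u(b),\infty)}(z^2-1)\varphi .
\end{align*}
Recall that $\varphi'=-z\varphi$ and $(z\varphi)'=(1-z^2)\varphi$. At $b=a$, the two expressions vanish by \eqref{eq:sys2} and \eqref{eq:sys1}. Thus $F(a)=0$.

If $u(b)\le t$, then $F'(b)\ge\varphi(1)-\varphi(t)-\int_Wz\varphi>0.008-0.002>0$. If $u(b)\ge t$, then
\[
F'(b)\le\chi(u(b))-2\varphi(t)-\int_Wz\varphi=\chi(u(b))-\chi(u(a)),
\]
with equality when $b\le a$. We have $u(a)<u_*$ and $\chi(u(a))>0.46>\varphi(0)$. So $F'>0$ on $(0,a)$ and $F'<0$ on $(a,\infty)$. It follows that
\begin{equation}\label{eq:fam1}
\Psi(N_b)\le0\ \text{ for all }b\ge0,\qquad \Psi(|\xi_1|)=\lim_{b\to\infty}\Psi(N_b)/b\le0 .
\end{equation}

Next let $\widetilde N_b(\xi)=(-\xi_2-b|\xi_1|)_+$. We claim that, for all $b\ge0$,
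\begin{equation}\label{eq:fam2}
\tfrac12\Psi(\widetilde N_b)=\int_1^t(z^2-1-bz)_+\varphi-\int_W(1-z^2-bz)_+\varphi\le0 .
\end{equation}
The first integral vanishes for $b\ge0.07>t-1/t$. For $b<0.07$ it is at most $(t-1)(t^2-1)\varphi(1)<0.001$, while the second is at least $0.9\cdot0.38\cdot2d>0.004$.

\step{Step D --- The lower bound on $\eta_2$.}
For $N=N_a$ we have $S(z)=a|z|+\max(a|z|,|z^2-1|)$. On $[0,1/u(a)]$ this equals $1+a^2/4-(z-a/2)^2$. On $[1/u(a),u(a)]$ it equals $2az$, and afterwards it increases. By \eqref{eq:sys3}, $\{S\le2at\}=\cK$. Since $\Psi(N_a)=0$, inequality \eqref{eq:dual} gives $\eta_2\ge\PP(Z\notin\cK)$.

\step{Step E --- The upper bound on $\eta_2$.}
We first show that $\Psi(N)\le0$ whenever $N$ is a maximum of finitely many linear functions. As $\cK$ is symmetric, averaging $N(\xi_1,\xi_2)$ with $N(-\xi_1,\xi_2)$ leaves $\Psi$ unchanged, so we may take $N$ even in $\xi_1$. Expand the convex, piecewise linear function $N(1,\cdot)$ in hinge functions at its kinks $a_i\ge0$ and $-b_j<0$. Homogeneity gives
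\[
N(\xi)=c_0|\xi_1|+c_1\xi_2+\sum_i\alpha_i(\xi_2-a_i|\xi_1|)_++\sum_j\alpha_j'\widetilde N_{b_j}(\xi),
\qquad\alpha_i,\alpha'_j\ge0 .
\]
Convexity of $N(\cdot,1)$ at $0$ forces $c_0\ge\sum_i\alpha_ia_i$. Since $(\xi_2-a_i|\xi_1|)_+=N_{a_i}(\xi)-a_i|\xi_1|$, the function $N$ is a linear function plus a nonnegative combination of $|\xi_1|$, the $N_{a_i}$ and the $\widetilde N_{b_j}$. By \eqref{eq:fam1} and \eqref{eq:fam2}, $\Psi(N)\le0$.

We now use a separation argument of Blackwell's type \cite{bla}. Split $\cK$ into intervals $A_1,\ldots,A_m$ and put $e_l=-\int_{A_l}V\varphi$. Consider the tuples $(\int_{\cK^c}f_lV\varphi)_{l\le m}$, where $f_l\ge0$ and $\sum_lf_l=1$. They form a convex set, which is compact by weak-$*$ compactness. If $(e_l)_{l\le m}$ were outside this set, there would be $\theta_l\in\R^2$ such that $N(\xi)=\max_l\theta_l^\top\xi$ satisfies
\[
\int_{\cK^c}N(V)\varphi<\sum_l\theta_l^\top e_l\le\int_\cK N(-V)\varphi ,
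\]
contradicting $\Psi(N)\le0$. So some $(f_l)$ has $\int_{\cK^c}f_lV\varphi=e_l$ for all $l$.

Put $Y_m=Z$ if $Z\in\cK$. Otherwise let $Y_m$ be the midpoint of $A_l$ with probability $f_l(Z)$. Then $\E V(Z)\one\{Y_m\in A_l\}=0$ for each $l$, and hence
\[
\sup_{r\in\R}\big\|\E V(Z)\one\{Y_m\le r\}\big\|_2\le2\max_l\int_{A_l}\|V\|_2\,\varphi .
\]
Let the mesh tend to zero. Lemma~\ref{lem:closure} gives $\eta_2\le\PP(Z\notin\cK)$, which proves (ii).

\step{Step F --- Ten moments cannot be hidden.}
Let $G(z,y)=\sum_{j=0}^5h_j(z)h_j(y)$. For a $10$-blind pair, the conditional mean of a polynomial of degree $10$ in $Z$ equals its Gaussian mean, so $\E[G(Z,Y)^2\mid Y]=G(Y,Y)$. Therefore
\[
1=\E\frac{G(Z,Y)^2}{G(Y,Y)}\ge\E\big[G(Z,Z)\one\{Y=Z\}\big].
\]
With $w=z^2$ we have $120\,G(z,z)=225+225w-150w^2+90w^3-15w^4+w^5$, so that
\[
120\big(G(z,z)-\tfrac{15}8-w\big)=w\big[(w^2-\tfrac{15}2w+8)^2+\tfrac{71}4w^2-30w+41\big]\ge0 .
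\]
Because $\varphi\le(2\pi)^{-1/2}$, every event $E$ satisfies $\E[Z^2\one_E]\ge\pi\PP(E)^3/6$. If $\PP(Y=Z)\ge1/2$, we would get $1\ge15/16+\pi/48$, which is false. As the infimum $\eta_{10}$ is attained, (iii) follows.
\end{proof}

For the upper bounds we use three properties of the design. Fix $\delta\in(0,\gamma/10]$ and a sparsity level $\bar m$, and let $q=\max(k,2)$ and $Z\sim N(0,1)$.
\begin{itemize}
\item[(D1)] For all $\bar m$-sparse unit $v$ and all $t$: $\big|\frac1n\sum_i\one\{x_i^\top v\le t\}-\Phi(t)\big|\le\delta$.
\item[(D2)] For all $\bar m$-sparse unit $v$: $\frac1n\sum_i|x_i^\top v|^q\le\E|Z|^q+\delta$.
\item[(D3)] For $1\le j\le k$ and all tensors $A$ of order $j$: $\frac1n\sum_i|\langle H_j(x_i),A\rangle|\le\|A\|_F+\delta\|A\|_\circ$.
\end{itemize}
In the sparse version, $\|A\|_\circ$ is $\bar m^{-j/2}$ times the sum of the absolute entries of $A$. In the dense version, where $k=2$ and $\bar m=p$, it is the nuclear norm of $A$ as a $p\times p^{j-1}$ matrix.

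\begin{lemma}\label{lem:design}
Let $m'=\min(\bar m,p)$ and $\nu=m'\log(ep/m')$. For some $C,c>0$ depending on $\delta$ and $k$, property (D1) holds with probability at least $1-e^{-cn}$ if $n\ge C\nu$. The sparse version of (D1)--(D3) holds with probability at least $1-C/p$ if $n\ge C(\bar m\log p)^k$. The dense version holds with probability at least $1-Ce^{-p}$ if $n\ge Cp$.
\end{lemma}

\begin{proof}
We use standard Gaussian and empirical process inequalities; see \cite{lt,ver}.

On a fixed support of size $m'$, half-spaces have VC dimension $m'+1$, so the supremum in (D1) has mean $O(\sqrt{m'/n})$. The bounded differences inequality and a union bound over at most $e^\nu$ supports give (D1).

For (D2), write $\sup_v\|Xv\|_q=\sup_{u,v}u^\top Xv$, where $u$ ranges over the unit ball of the dual norm. As $q\ge2$, such $u$ have $\|u\|_2\le1$. For unit $v,v'$,
\[
\|uv^\top-u'v'^\top\|_F^2=\|u-u'\|_2^2+(u^\top u')\|v-v'\|_2^2\le\|u-u'\|_2^2+\|v-v'\|_2^2 .
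\]
By the Sudakov--Fernique inequality, the supremum has mean at most $(n\E|Z|^q)^{1/q}+O(\sqrt\nu)$. It is $1$-Lipschitz in $X$, so a bound of the same form holds with probability at least $1-e^{-\nu}$. This gives (D2) when $n\ge C\nu^{q/2}$, which is implied by the sample size conditions. Note that $\nu\ge\log p$, and that $\nu=p$ in the dense version.

For (D3), let $U_j$ be the supremum, over $\|A\|_\circ\le1$, of the absolute difference between $\frac1n\sum_i|\langle H_j(x_i),A\rangle|$ and its mean. By \eqref{eq:bessel} and homogeneity, it suffices to show $U_j\le\delta$. Symmetrization and contraction give, for $r\ge1$,
\[
\|U_j\|_{L^r}\le4\,\bigg\|\sup_{\|A\|_\circ\le1}\Big\langle\frac1n\sum_i\xi_iH_j(x_i),A\Big\rangle\bigg\|_{L^r},
\]
where the $\xi_i$ are independent random signs.

In the sparse version, the supremum is $\bar m^{j/2}$ times the largest of $p^j$ absolute entries. Given the signs, each entry is a centered Gaussian polynomial of degree $j$ with variance at most $1/n$. By hypercontractivity, its $L^r$ norm is at most $r^{j/2}/\sqrt n$ for $r\ge2$. The choice $r=2\log p$ gives $\|U_j\|_{L^r}\le C_k(\bar m\log p)^{j/2}/\sqrt n$.

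In the dense version, the supremum is a Euclidean norm for $j=1$ and an operator norm for $j=2$. For a fixed index set $I$, we have $\|\sum_{i\in I}(x_ix_i^\top-I_p)\|_{\rm op}=O(\sqrt{n(p+t)}+p+t)$ with probability at least $1-2e^{-t}$ \cite[Theorem 4.6.1]{ver}. Splitting the sum according to the signs and taking $r=p$ gives $\|U_j\|_{L^r}=O(\sqrt{p/n})$.

In both versions, Markov's inequality gives $\PP(U_j>e\|U_j\|_{L^r})\le e^{-r}$, which completes the proof.
\end{proof}

Both $\PP(|Z|\le\gamma/4)$ and $\PP(|Z|>4/\gamma)$ are at most $\gamma/5$. Under (D1), every $\bar m$-sparse unit $v$ therefore satisfies
\begin{equation}\label{eq:counts}
\#\{i:|x_i^\top v|\le\gamma/4\}\le\gamma n/2,\qquad\#\{i:|x_i^\top v|>4/\gamma\}\le\gamma n/2 .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:exp}]
Point (i): Work under (D1) with $\bar m=2s$ and $\delta=\gamma/10$, and let $\Delta=\beta^*-b$. The function $\rho(r)=1-e^{-\tau r^2/2}$ takes values in $[0,1]$ and is $\sqrt\tau$-Lipschitz. Hence $\tau L_\tau(\beta^*)\le\eta+\gamma/4$. By \eqref{eq:counts},
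\[
\tau L_\tau(b)\ge\frac1n\sum_i\rho(x_i^\top\Delta)-\frac\gamma4-\eta\ge\rho(\gamma\|\Delta\|_2/4)-\frac{3\gamma}4-\eta .
\]
Thus $\rho(\gamma\|\Delta\|_2/4)\le1-\gamma$, that is, $\|\Delta\|_2\le16\gamma^{-2}\sqrt{2\log(1/\gamma)}\,\sigma$.

Point (ii): We have $\E[x_i\mid Z_i,y_i]=Z_i\beta^*/\omega$ and $\E[Z_i\mid y_i]=0$. So the variables $x_{ij}\ell'(y_i)$ are centered, and they are independent over $i$. By symmetrization, their moment generating function at $t$ is at most $\E\cosh(2tBx_{ij})=e^{2t^2B^2}$. Chernoff's inequality and a union bound give
\[
\PP\Big(\Big\|\frac1n\sum_i\ell'(y_i)x_i\Big\|_\infty\ge\lambda\Big)\le2p\,e^{-n\lambda^2/(8B^2)}\le2/p .
\]
Outside this event, the gradient of the smooth part at the origin has sup-norm below $\lambda$, so the origin is a strict local minimizer.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:sparse} and \ref{thm:dense}]
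For a candidate $b$, write $\Delta=\beta^*-b$ and, if $\Delta\ne0$, $v=\Delta/\|\Delta\|_2$. Given (D1)--(D3), the argument is deterministic. It therefore covers all adversaries and allows the sample to be reused.

\step{Step A --- Some slice sees the error direction.}
We claim that there is an integer $L=L(\eta,k)$ with the following property. Whenever $n\ge L$, the inequalities (D1) and (D2) hold for $v$ with $\delta\le1/L$, Assumption~\ref{asm:noise} holds, and $\|\Delta\|_2>L^2\sigma$, we have
\begin{equation}\label{eq:signal}
|\langle M_{j,l},v^{\otimes j}\rangle|\ge1/L\quad\text{for some }j\le k,\ l\le L .
\end{equation}
Otherwise, take a counterexample for each $L$, draw $i$ uniformly from its indices, and put
\[
Z_L=x_i^\top v,\qquad Y_L=\frac{y_i-x_i^\top b}{\|\Delta\|_2}=Z_L+\frac{\varepsilon_i+o_i}{\|\Delta\|_2}.
\]
By (D1), $Z_L$ converges in law to $N(0,1)$. By (D2) and Fatou's lemma, $\E|Z_L|^q\to\E|Z|^q$, so $(|Z_L|^q)_L$ is uniformly integrable. Markov's inequality gives $\PP(|Y_L-Z_L|>1/L)\le\eta+1/L$.

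Each event $\{Y_L\le t\}$ differs from some event $\{i\in I_l\}$ by a set of probability at most $2/L$. Also $\E h_j(Z_L)\one\{i\in I_l\}=\langle M_{j,l},v^{\otimes j}\rangle$. The failure of \eqref{eq:signal} and uniform integrability therefore give $\sup_t|\E h_j(Z_L)\one\{Y_L\le t\}|\to0$ for each $j\le k$. Lemma~\ref{lem:closure} yields $\eta_k\le\eta$, a contradiction.

Fix such an $L$. Put $\theta=(1-1/(192L^2))^{1/2}$ and choose $J$ with $\theta^J\le\gamma^2/64$. Let $\delta=\min\{1/(12L),\gamma/10\}$. Let $\bar m=m_J$ in the sparse case and $\bar m=p$ in the dense case. By Lemma~\ref{lem:design}, (D1)--(D3) hold with the stated probability, and we assume them from now on. In the sparse case, a child at sparsity $m$ differs from its parent in at most $64L^2m$ coordinates. By induction, $\beta^*-b$ is $m_g$-sparse for every $b\in\mathcal B_g$.

\step{Step B --- The median residual measures the error.}
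At most $\gamma n/4$ indices have $|\varepsilon_i|>4\sigma/\gamma$, and at most $\eta n$ have $o_i\ne0$. Since $\eta+\gamma/4+\gamma/2<1/2$, the counts \eqref{eq:counts} give, whenever $\Delta$ is $\bar m$-sparse,
\begin{equation}\label{eq:median}
\frac\gamma4\|\Delta\|_2-\frac{4\sigma}\gamma\le Q(b)\le\frac4\gamma\big(\|\Delta\|_2+\sigma\big).
\end{equation}

\step{Step C --- A leading singular vector is correlated with $v$.}
Put $C_0=\max(L^2,32/\gamma^2)$. Let $b\in\mathcal B_g$ with $g<J$ and $\|\Delta\|_2>C_0\sigma$. Write $m=m_g$, and let $M=M_{j,l}$ satisfy \eqref{eq:signal}. Whatever the slice $I_l$ is, (D3) gives
\begin{equation}\label{eq:anyslice}
|\langle M,A\rangle|\le\|A\|_F+\delta\|A\|_\circ\quad\text{for all }A .
\end{equation}

In the sparse case, let $M'$ be the result of the first truncation in Step~2 and $M''$ that of the second. We have $\|M'\|_\circ\le4L\|M'\|_F$. Taking $A=M'$ in \eqref{eq:anyslice} gives $\|M'\|_F\le2$. Each discarded entry is then at most $1/(2Lm^{j/2})$ in magnitude. Since $\|v\|_1\le\sqrt m$,
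\[
|\langle M-M',v^{\otimes j}\rangle|\le\frac{\|v\|_1^j}{2Lm^{j/2}}\le\frac1{2L}.
\]
Likewise each discarded row has norm at most $1/(4L\sqrt m)$, so $|\langle M'-M'',v^{\otimes j}\rangle|\le1/(4L)$. Hence $\|v^\top M''\|_2\ge1/(4L)$. With $r=128L^2$, the singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of $M''$ satisfy $\sum_{i\le r}\varsigma_i^2\le\|M'\|_F^2\le4$.

In the dense case $M''=M$, and the same two conclusions hold. The first follows from \eqref{eq:signal}. For the second, take for $A$ in \eqref{eq:anyslice} the best approximation of $M$ of rank at most $r$. It satisfies $\langle M,A\rangle=\|A\|_F^2$ and $\|A\|_\circ\le12L\|A\|_F$, so $\|A\|_F\le2$.

In both cases $\varsigma_i^2\le4/r$ for $i>r$. If $w_i$ are the left singular vectors with nonzero singular values, then
\[
\frac1{16L^2}\le\sum_i\varsigma_i^2(v^\top w_i)^2\le4\max_{i\le r}(v^\top w_i)^2+\frac1{32L^2}.
\]
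So one of the vectors $w$ used in Step~3 has $|v^\top w|\ge1/(12L)$.

\step{Step D --- Contraction.}
Continue with the same $b$ and $w$. By \eqref{eq:median}, $\gamma/8\le Q(b)/\|\Delta\|_2\le8/\gamma$. Hence one of the step lengths $2^iQ(b)$ equals $\alpha\|\Delta\|_2$ with $1/(24L)\le\alpha\le1/(12L)$. For the appropriate sign, the child $b'$ satisfies
\[
\|\beta^*-b'\|_2^2\le\Big(1-\frac{\alpha}{6L}+\alpha^2\Big)\|\Delta\|_2^2\le\theta^2\|\Delta\|_2^2 .
\]

Now consider a round that starts with error $e_0$. Following such children shows that some element of $\mathcal B_0\cup\dots\cup\mathcal B_J$ has error $e_1\le\max(\theta^Je_0,C_0\sigma)$. Keeping the $s$ largest coordinates is a nearest-point projection onto a set that contains $\beta^*$, so it at most doubles the error. Apply \eqref{eq:median} to this truncated candidate and to the selected one. The error at the end of the round is at most
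\[
\frac{32}{\gamma^2}(e_1+\sigma)\le\frac{e_0}2+\frac{32(C_0+1)}{\gamma^2}\,\sigma .
\]
Iterating from $b=0$ gives \eqref{eq:guarantee}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $v,v'$ be independent draws from the prior.

\step{Step A --- Likelihood ratios.}
Put $\varrho=R/\omega<1$. By Mehler's formula, the law of $x$ given $Z$ has density $\sum_{j\ge0}\varrho^jh_j(Z)h_j(x^\top v)$ with respect to $N(0,I_p)$, and the series converges in $L^2$ of the product measure. The variables $x$ and $y$ are independent given $Z$. With $c_j(y)=\E[h_j(Z)\mid y]$, blindness gives
\[
\Lambda_v:=\frac{dP_v}{dP_0}=1+\sum_{j>k}\varrho^jc_j(y)h_j(x^\top v).
\]
Therefore
\begin{equation}\label{eq:corr}
\E_{P_0}(\Lambda_v-1)(\Lambda_{v'}-1)=\sum_{j>k}a_j(v^\top v')^j,\qquad0\le a_j=\varrho^{2j}\E c_j^2\le\varrho^{2j}.
\end{equation}
This is always at most $R^2/\sigma^2$, and it is at most $2|v^\top v'|^{k+1}$ when $|v^\top v'|\le1/2$.

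In the sparse case, $s\,v^\top v'$ is the size of the intersection of the two supports. For real $l>0$, a union bound over subsets of size $\lceil l\rceil$ gives
\begin{equation}\label{eq:overlap}
\PP(s\,v^\top v'\ge l)\le(s^2/p)^l .
\end{equation}
In the dense case, $v^\top v'$ is symmetric and $\PP(v^\top v'\ge t)\le e^{-pt^2/2}$. In both cases $\PP(v^\top v'\ge1/2)\le1/9$.

\step{Step B --- Statistical queries.}
Let $t_0=(8n)^{-1/(k+1)}\le1/2$ and $\pi_0=\PP(|v^\top v'|>t_0)$. Fix a query $f$, with mean $\mu_v$ under $P_v$ and $\mu_0$ under $P_0$. If $\mu_0$ is not a permitted answer under $P_v$, then
\[
\operatorname{Var}_{P_0}f\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\mu_v-\mu_0|<2n(\mu_v-\mu_0)^2 .
\]
Let $E$ be the set of such $v$ for which $\mu_v-\mu_0$ has a given sign, and suppose that $\PP(E)>0$. Average the identity $\mu_v-\mu_0=\E_{P_0}(f-\mu_0)(\Lambda_v-1)$ over $v\in E$. The Cauchy--Schwarz inequality and \eqref{eq:corr} give
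\[
\frac1{2n}\le\E\Big[\sum_{j>k}a_j(v^\top v')^j\ \Big|\ v,v'\in E\Big]\le\frac1{4n}+\frac{R^2\pi_0}{\sigma^2\PP(E)^2}.
\]
So $\mu_0$ is a permitted answer for all $v$ outside a set of prior probability at most $4(R/\sigma)\sqrt{n\pi_0}$.

Let the oracle answer $\mu_0$ whenever this is permitted, and fix the random bits of the algorithm. The run in which every answer is $\mu_0$ has a fixed list of at most $N$ queries and a fixed output. Any two vectors $v,v'$ for which this output is successful satisfy $v^\top v'\ge1/2$. These vectors therefore have prior probability at most $1/3$. Hence
\[
\frac23\le\frac13+4N\frac R\sigma\sqrt{n\pi_0}.
\]
Inserting $\pi_0\le9^{-st_0}$ in the sparse case and $\pi_0\le2e^{-pt_0^2/2}$ in the dense case proves (i).

\step{Step C --- Low-degree polynomials.}
We may take $D\ge1$. Let $\Lambda^{\le D}$ be the orthogonal projection of $\E_v\prod_i\Lambda_v(x_i,y_i)$ onto the functions in $L^2(P_0^n)$ of degree at most $D$ in $X$. By Cauchy--Schwarz, it suffices to show $\|\Lambda^{\le D}\|^2\le1+o(1)$. The projection keeps the products of Hermite polynomials of total degree at most $D$. Since $0\le a_j\le1$,
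\[
\|\Lambda^{\le D}\|^2\le\E\,\Gamma(|v^\top v'|),
\]
where $\Gamma(t)$ is the part of degree at most $D$ of the power series $(1+\sum_{j>k}t^j)^n$.

Let $t_*\in(0,1/2]$ satisfy $nt_*^{k+1}\le D$. For $t\le t_*$ we have $\Gamma(t)\le\exp(2nt^{k+1})$. For $t\ge t_*$ we have $\Gamma(t)\le(t/t_*)^D\Gamma(t_*)$. In either case,
\[
\Gamma(t)\le\exp\big(3D\min\{t/t_*,(t/t_*)^2\}\big).
\]
In the sparse case take $t_*=D/s$. By \eqref{eq:overlap},
\[
\E\,\Gamma\le\E e^{3s\,v^\top v'}\le1+\sum_{l\ge1}(e^3s^2/p)^l=1+o(1).
\]
In the dense case take $t_*=\min\{1/2,(D/n)^{1/(k+1)}\}$. Then $D/t_*^2=o(p)$, and the sub-Gaussian tail of $v^\top v'$ gives $\E\,\Gamma\le\E\exp\big(o(p)(v^\top v')^2\big)=1+o(1)$. This proves (ii).
\end{proof}

\end{document}
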